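# SHARP LIMITS FOR LOCATING A SINGULARITY OF UNKNOWN EXPONENT AND TYPE WITH A SINGLE KERNEL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A signal is sampled with step $h$ in Gaussian noise. It consists of a part with bounded derivative and one singularity $d(x-t)_\pm^p$, whose type $\pm$ and exponent $p\in[0,b]$, $b\le\frac12$, are unknown. The point $t$ is estimated by maximizing the modulus of the convolution of the data with one real kernel. The kernel is nonrandom, has zero sum and short support, and is otherwise arbitrary. We find the supremum of those $\gamma$ for which the accuracy $h^{\gamma/(2p+1)}$ can be guaranteed for every $p$, uniformly in $|d|\ge d_0$. It has the minimax value $1$ if and only if $b\le\frac14$. For $b=\frac12$ it equals $2/(1+4\ln\frac43)=0.9299\ldots$. Explicit kernels attain these limits up to logarithmic factors.

## 1. INTRODUCTION

One-sided singularities $(x-t)_\pm^p$, equal to $|x-t|^p$ for $\pm(x-t)>0$ and to zero elsewhere, describe jumps ($p=0$) and the edges of tomographic projections ($p=\frac12$). Katsevich and Ramm [7] locate them by convolving the data with an odd step kernel and taking the point of largest modulus. The type is decided afterwards. They assume that $p\in[0,\frac12]$ is known, and their analysis gives an accuracy of order $h^{1/3}$.

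Here we determine how far this method can be improved by the choice of the kernel, when it is known only that $0\le p\le b$. The benchmark is the minimax rate, which is $h^{1/(2p+1)}$ up to logarithms. Put

$$
(1.1)\qquad \gamma(b)=1\quad(0\le b\le\tfrac14),\qquad 
\gamma(b)=\Big(\frac{2-2b}{2b+1}+2\ln\frac{4b+2}{3}\Big)^{-1}\quad(\tfrac14<b\le\tfrac12).
$$

In the model of §2 we construct one kernel with accuracy $h^{\gamma(b)/(2p+1)}$, up to logarithms, for all $p\in[0,b]$. We prove that no kernel allows a larger constant than $\gamma(b)$. The lower bound covers real kernels of any shape and bandwidth with zero sum and support in $[-\frac1{20},\frac1{20}]$. It concerns guarantees that hold for both types and all $|d|\ge d_0$.

The threshold $\frac14$ has a geometric origin. The responses to the two types are oblique coordinates of one holomorphic function. If both peak at the same point, the image of this function has a corner, and the responses can fall off with the distance $y$ no faster than $y^{1-p}$. Optimality at many exponents calls for equal energy at many scales, which corresponds to $y^{p+1/2}$. These requirements conflict when $p>\frac14$.

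Rates for unrestricted estimators have been studied in [5, 6, 10], and matching with a known template in [1]. Canny [4] optimized a kernel for an edge of given shape. Two earlier observations are closest to ours. Perona and Malik [9] showed that linear filters mislocate composite edges systematically. Goldenshluger, Tsybakov and Zeevi [5, §5] noted that maximizing a smoothed derivative, with a kernel of fixed shape, loses in rate in the range corresponding to $p>\frac12$. We know of no earlier determination of the best rate over all kernels when the exponent is unknown.

The kernels are constructed in §2, and the lower bound is proved in §3. For $b=\frac12$ we obtain in §4 a sharp inequality between the accuracies at different exponents. In §5 we show that the loss disappears if the type is known or the bandwidth may depend on the data. The Appendix contains the proofs of the lemmas.

## 2. THE ALGORITHM AND THE CHOICE OF THE KERNEL

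The data are $u_i=s(x_i)+n_i$, $x_i=ih$, $i\in\mathbb Z$. The errors $n_i$ are independent $\mathcal N(0,\sigma^2)$, $\sigma>0$, and

$$
(2.1)\qquad s(x)=\hat s(x)+d(x-t)_\pm^p,\qquad |\hat s'|\le C,\quad |d|\ge d_0>0,\quad \tfrac14\le t\le\tfrac34 .
$$

A *kernel* is a nonzero real sequence $k=(k_i)$ with $\sum k_i=0$ and $k_i=0$ for $|x_i|>\frac1{20}$. It may depend on $h,b,\sigma,C,d_0$, but not on the data.

**A. Single-kernel algorithm.** Compute $T_j=\sum_i k_iu_{j+i}$. Let $\hat t$ be a point $x_j\in[0,1]$ at which $|T_j|$ is largest.

We say that $k$ *has accuracy $\delta$ at $p$* if $P\{|\hat t-t|\le\delta\}\ge\frac9{10}$ for every signal (2.1) with this exponent, of either type.

Throughout, $h$ is sufficiently small and $L=\ln(1/h)$. The letter $c$ denotes positive constants. They may depend on $\sigma,C,d_0$, the exponents involved and other fixed parameters, but not on $h$, the kernel or the signal.

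For a nonincreasing function $r$ on $[0,b]$ put

$$
(2.2)\qquad H(p)=(p+\tfrac12)r(p)+2\int_{1/4}^{\max(p,1/4)}\big(r(q)-r(p)\big)\,dq .
$$

Let $\tau=hL^4$, and define

$$
(2.3)\qquad a(x)=x^{-1/2-1/L}\exp\Big(-2\int_{1/4}^{\max(b,1/4)}\ln_+\frac{x}{\tau^{r(q)}}\,dq\Big),\qquad 0<x\le h^{1/3}.
$$

Put $a(x)=0$ for larger $x$. The kernel is given by $k_0=0$ and $k_i=-k_{-i}=\int_{(i-1)h}^{ih}a(x)\,dx$ for $i\ge1$. For $b\le\frac14$ it is essentially a truncation of $|x|^{-1/2}\operatorname{sgn}x$.

**Theorem 1.** *Let $0\le b\le\frac12$. Let $r:[0,b]\to(\frac13,1]$ be nonincreasing, with $H\le\frac12$ on $[0,b]$. Then for each $p\in[0,b]$ and all small $h$ this kernel has accuracy $L^7h^{r(p)}$ at $p$.*

*Proof.* The kernel is odd, so it suffices to treat the type "+". Let

$$
G(y)=\int_0^\infty a(x)\big[(y+x)_+^p-(y-x)_+^p\big]dx\ \ge0 .
$$

Since $k_i\le c(h/i)^{1/2}$, we have $\sum k_i^2\le chL$ and $\sum|k_ix_i|\le ch^{1/2}$. These sums control the noise and the contribution of $\hat s$. The function $x_+^p$ has bounded variation on $[-2,2]$, so passing from the sum to the integral costs at most $c|d|\max k_i$. Hence, with probability at least $1-h$,

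$$
(2.4)\qquad |T_j-d\,G(x_j-t)|\le c|d|h^{1/2}L\qquad\text{for all }x_j\in[0,1].
$$

Bounded variation also gives $|G(y)-G(0)|\le ch^{1/2}$ for $|y|\le h$.

Put $z=\tau^{r(p)}<h^{1/3}$. As $a$ is decreasing,

$$
I:=\int_0^za(x)x^p\,dx\ge\tfrac23a(z)z^{p+1}\ge\tfrac23\tau^{H(p)}\ge\tfrac23h^{1/2}L^2 .
$$

Since $L^3z\le L^7h^{r(p)}$, the theorem follows from (2.4) once we show that

$$
(2.5)\qquad G(0)-G(y)\ge I/2\qquad\text{for }|y|\ge L^3z .
$$

For $y<0$, and also for $p=0$, this is immediate. Let $y>0$ and $p>0$. Then

$$
G(y)-G(0)=y^p\int_0^\infty a(x)\Phi(x/y)\,dx,\qquad \Phi(x)=(1+x)^p-x^p-(1-x)_+^p .
$$

The Taylor series of $(1+x)^p-(1-x)^p$ has nonnegative coefficients. Thus $\Phi(x)/x^p$ increases on $(0,1]$ from $-1$ to $2^p-1$. Also $\Phi>0$ on $[1,\infty)$. So $\Phi$ changes sign exactly once, at some point $x_*$. Moreover $\Phi(x)\le-x^p/2$ for $x\le\eta:=L^{-3}$, so the range $x\le\eta y$ contributes at most $-I/2$.

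It remains to show that the range $x\ge\eta y$ makes a nonpositive contribution. Let $\beta=2p+1/L$. For $z<x<h^{1/3}$, formula (2.3) gives

$$
-xa'(x)/a(x)\ge\tfrac12+1/L+2(p-\tfrac14)_+\ge\beta .
$$

Thus $x^\beta a(x)$ is nonincreasing on $[z,\infty)$, and for $x\ge\eta y$

$$
a(x)\Phi(x/y)\le (x_*y)^\beta a(x_*y)\,x^{-\beta}\Phi(x/y).
$$

So it suffices to prove $\int_\eta^\infty x^{-\beta}\Phi(x)dx\le0$. Write $\Phi(x)=p\int_0^1[(v+x)^{p-1}-(v-x)_+^{p-1}]dv$. Euler's beta integral gives

$$
(1+p-\beta)\int_0^\infty x^{-\beta}\Phi(x)\,dx=p\int_0^1(1-v)^{-\beta}\big(v^{\beta-p-1}-v^{p-1}\big)dv
$$

for $p<\beta<1$, and by analytic continuation for $p<\beta<1+p$. For our $\beta$ the right side is at most $p\int_0^1v^{p-1}(v^{1/L}-1)dv=-1/(pL+1)$. Since $\Phi(x)\ge-x^p$, removing the range $x<\eta$ increases the left side by at most $\eta^{1+p-\beta}=o(1/L)$. This proves (2.5). ∎

## 3. LIMITS OF ACCURACY FOR AN ARBITRARY KERNEL

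Let $k$ be any kernel and let $0<p\le\frac12$. The responses to the two types are

$$
R_p^\pm(y)=\sum_ik_i(y+x_i)_\pm^p .
$$

**Lemma 1.** *If $k$ has accuracy $\delta$ at $p$, then $|R_p^\pm|$ attains its maximum over $\mathbb R$ at a point $y_p^\pm\in[-\delta,\delta]$.*

Fix such points. We measure the decline of the responses from their peaks by

$$
f_p^\pm(x)=|R_p^\pm(y_p^\pm)-R_p^\pm(x)|,\qquad V_p(Y)=\frac1Y\int_{-Y}^Y\big(f_p^++f_p^-\big)dx .
$$

The next lemma is where the two types interact.

**Lemma 2.** *For $0<y\le Y$ one has $0<V_p(Y)\le c\,(Y/y)^{1-p}V_p(y)$.*

**Lemma 3.** *If $\frac14<p<q\le\frac12$ and $|y_q^\pm|\le\delta$, then $V_q(\delta)\le c\,\delta^{q-p}V_p(\delta)$.*

We now compare $V_p$ with the spectrum $\hat k(\xi)=\sum_j k_je^{\mathrm i\xi x_j}$. Fix $\bar\delta\in[h^{2/3},\frac1{200}]$. For $\lambda\ge h/\pi$ and $\vartheta>0$ let

$$
E(\lambda,\vartheta)=\Big\{\xi:\ \frac1{2\lambda}\le|\xi|\le\frac1\lambda,\ |\hat k(\xi)|\ge\vartheta\Big\},\qquad 
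\omega(\lambda)=\max\Big(1,\frac{\min(\lambda,1)}{\bar\delta}\Big)^{3/4}.
$$

With $|E|$ denoting Lebesgue measure, put

$$
(3.1)\qquad \kappa=\sup_{\lambda,\vartheta}\ \frac{\vartheta\,|E(\lambda,\vartheta)|\,(h\lambda)^{1/2}}{\omega(\lambda)},\qquad 0<\kappa<\infty .
$$

**Lemma 4.** *If $h\le\delta\le\bar\delta$ and $|y_p^\pm|\le\delta$, then $V_p(\delta)\le cL\kappa h^{-1/2}\delta^{p+1/2}$.*

Suppose that $\frac14=p_0<p_1<\dots<p_n\le\frac12$, that $h\le\delta_1\le\dots\le\delta_n\le\bar\delta$, and that $k$ has accuracy $\delta_j$ at $p_j$ for $1\le j\le n$. Lemmas 2 and 3 give

$$
V_{p_{j+1}}(\delta_{j+1})\le c\,\delta_{j+1}^{p_{j+1}-p_j}(\delta_{j+1}/\delta_j)^{1-p_j}V_{p_j}(\delta_j).
$$

Starting from Lemma 4, we obtain by induction

$$
(3.2)\qquad V_{p_n}(\delta_n)\le cL\kappa h^{-1/2}\,\delta_n^{1-p_n}\prod_{j=1}^n\delta_j^{2(p_j-p_{j-1})}.
$$

An inequality in the opposite direction must come from the noise. This needs care, because an oscillating kernel can produce large but almost periodic noise, which hardly moves the maximum.

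Fix $\lambda,\vartheta$ for which the quotient in (3.1) is at least $\kappa/2$. Write $E=E(\lambda,\vartheta)$ and

$$
A=\vartheta(h|E|)^{1/2},\qquad N=\frac1{\lambda|E|}\ge1,\qquad \rho(x)=\frac1{|E|}\int_Ee^{\mathrm ix\xi}d\xi .
$$

The function $\rho$ is real, and

$$
(3.3)\qquad \kappa\le 2AN^{-1/2}/\omega(\lambda).
$$

Fix $0<\epsilon\le\frac1{40}$, and let $\mathcal P=\{x:|\rho(x)|\ge1-\epsilon\}$ be the set of almost periods. We consider pairs $(y,Y)$ with $Y\ge4y>0$. Such a pair is *free* if the points within distance $3y$ of $\mathcal P$ fill at most two thirds of $[Y,2Y]$.

**Lemma 5.** *Let $k$ have accuracy $\delta\in[h,\frac1{200}]$ at $p$. Suppose that $Y\ge\frac18$, or that $(y,Y)$ is free for some $y\ge\delta$. Then*

$$
A\le cL^{1/2}\big(\min(Y,1)/\delta\big)^{1-p}V_p(\delta).
$$

**Lemma 6.** (a) *The pair $(\lambda/12,Y)$ is free for every $Y\ge5\lambda$.*

(b) *Suppose that none of $(y_1,Y_1),\dots,(y_g,Y_g)$ is free, that $y_1\ge\lambda$ and $y_{m+1}\ge10Y_m$, and that $\epsilon\le1/(2g^2)$. Then*

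$$
\prod_{m=1}^g\frac{Y_m}{12y_m}\le64\pi N .
$$

Call $\gamma>0$ *attainable on $[0,b]$* if there are kernels $k^{(h)}$ such that, for each $p\in[0,b]$ and all small $h$, the kernel $k^{(h)}$ has accuracy $h^{\gamma/(2p+1)}$ at $p$. We can now prove the main result.

**Theorem 2.** *For $0\le b\le\frac12$, the supremum of the numbers attainable on $[0,b]$ is $\gamma(b)$, defined in (1.1). It is less than $1$ exactly when $b>\frac14$.*

*Proof.* For $r(p)=\gamma/(2p+1)$, formula (2.2) gives

$$
(3.4)\qquad H(p)=\frac{\gamma}{2\gamma(p)},\qquad 0\le H'(p)=\frac{\gamma\,(4p-1)_+}{(2p+1)^2}\le-r'(p).
$$

Thus $\gamma(\cdot)$ decreases strictly on $[\frac14,\frac12]$, from $1$ to $0.9299\ldots$. Theorem 1 with $\gamma=\gamma(b)$ shows that every smaller number is attainable. No $\gamma>1$ is attainable, even at $p=0$, because $\hat t$ lies on the grid.

Let $b>\frac14$, and suppose that some $\gamma\in(\gamma(b),1]$ is attainable. Then $\Delta:=H(b)-\frac12>0$. Fix a small $\nu>0$, and put $Q=h^{-\nu}$ and $\epsilon=\nu^2/2$. Write $X\preceq X'$ if $X\le Q^{c'}X'$ for all small $h$, where $c'$ is an absolute constant.

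Choose a finite set $\Gamma\subset(0,b]$ containing $b$, such that the gaps of $\Gamma\cup\{0\}$ are at most $\nu$. Put $\delta(p)=h^{r(p)}$, $\bar\delta=\delta(b)$ and $V=V_b(\bar\delta)$. We have

$$
(3.5)\qquad V_p(\delta(p))\preceq\kappa\,h^{H(p)-1/2},\qquad p\in\Gamma .
$$

For $p\le\frac14$ this is Lemma 4. For $p>\frac14$ it follows from (3.2), since $H(p)=(1-p)r(p)+2\int_{1/4}^pr$ and the Riemann sum has error $O(\nu)$. In particular $V\preceq\kappa h^\Delta$. We shall prove that

$$
(3.6)\qquad \kappa\preceq V,
$$

which is a contradiction when $\nu$ is small enough.

Let $y_m=Q^m\lambda/12$ and $Y_m=y_{m+1}/10$ for $m\ge0$. Call $y_m$ *good* if $(y_m,Y_m)$ is free or $Y_m\ge\frac18$. By Lemma 6(a), $y_0$ is good.

*Case 1: $y_0\ge\bar\delta$.* Since $1-b\le\frac34$, Lemma 5 at the exponent $b$ gives $A\preceq\omega(\lambda)V$. Then (3.3) gives (3.6).

In the remaining cases $y_0<\bar\delta$. Let $\ell$ be the largest good number below $\bar\delta$, and let $W$ be the next good number. The first $m$ with $Y_m\ge\frac18$ satisfies $\bar\delta<y_m<\frac54$, so $W<\frac54$. Thus $W/\ell=Q^{g+1}$ with $g\le1/\nu$. The $g$ intermediate pairs are not free, so Lemma 6(b) gives

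$$
(3.7)\qquad W/\ell\preceq N .
$$

Lemma 5 at the exponent $b$ and the scale $W$ gives $A\preceq(W/\bar\delta)^{1-b}V$. By (3.3) and (3.7),

$$
(3.8)\qquad \kappa\preceq(W/\ell)^{1/2-b}(\ell/\bar\delta)^{1-b}\,V .
$$

*Case 2: $\ell<\delta(p)$ for all $p\in\Gamma$.* Then $\ell\preceq h^\gamma$. The factor in front of $V$ in (3.8) is

$$
W^{1/2-b}\ell^{1/2}\bar\delta^{\,b-1}\preceq h^{\gamma/2-\gamma(1-b)/(2b+1)}\le1,
$$

because $b>\frac14$. This proves (3.6).

*Case 3: $\delta(p)\le\ell$ for some $p\in\Gamma$.* Take the largest such $p$, so that $\ell\preceq\delta(p)$. Lemma 5 at the exponent $p$ and the scale $\ell$, together with (3.5), gives $A\preceq\kappa h^{H(p)-1/2}$. By (3.7) and (3.3),

$$
(W/\ell)^{1/2}\preceq N^{1/2}\le2A/\kappa\preceq h^{H(p)-1/2}.
$$

Now (3.8) becomes $\kappa\preceq h^\chi V$, where

$$
\chi=(1-2b)\big(H(p)-\tfrac12\big)+(1-b)\big(r(p)-r(b)\big).
$$

By (3.4), $r(p)-r(b)\ge H(b)-H(p)\ge0$. Hence $\chi\ge(1-2b)\Delta\ge0$, and (3.6) holds again. ∎

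## 4. THE CASE $b=\frac12$

When the tomographic exponent $\frac12$ is among those to be handled, the lower bound takes a more precise form. It applies to arbitrary accuracies at finitely many exponents.

**Theorem 3.** *Let $\frac14=p_0<p_1<\dots<p_n=\frac12$, and let $h$ be small. If a kernel has accuracy $\delta_j\in[h,\frac1{200}]$ at $p_j$ for $1\le j\le n$, then*

$$
(4.1)\qquad \delta_n\prod_{j=1}^n\delta_j^{4(p_j-p_{j-1})}\ge c\,hL^{-3}.
$$

*Proof.* If $\delta_j>\delta_{j+1}$, deleting $p_j$ decreases the left side. So we may assume that the $\delta_j$ are nondecreasing.

Suppose first that $\delta_n\ge h^{2/3}$. Take $\bar\delta=\delta_n$, $\epsilon=\frac1{40}$ and $y=\max(\delta_n,\lambda)$. By Lemma 6(b) with $g=1$, the pair $(y,800\pi Ny)$ is free. Lemma 5 gives

$$
A\le c(LN)^{1/2}\omega(\lambda)V_{1/2}(\delta_n).
$$

By (3.3), $\kappa\le cL^{1/2}V_{1/2}(\delta_n)$. Substituting this in (3.2) and squaring proves (4.1).

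The case $\delta_n<h^{2/3}$ cannot occur. The kernel would then have accuracy $h^{2/3}$ at $\frac12$, contrary to what has just been proved with $n=1$. ∎

Suppose that a family of kernels has accuracy $h^{r(p)-o(1)}$ at each $p\in(\frac14,\frac12]$, where $0<r\le1$ and $r$ is Riemann integrable. Letting $h\to0$ in (4.1) and then refining the partition gives

$$
(4.2)\qquad r(\tfrac12)+4\int_{1/4}^{1/2}r(p)\,dp\le1 .
$$

This is sharp. In each of the following examples put $r(p)=1/(2p+1)$ on $[0,\frac14]$. Then Theorem 1 applies, and (4.2) is an equality.

| $r(p)$ for $\frac14<p\le\frac12$ | $r(\frac12)$ |
|---|---|
| $\frac12$ | $\frac12$ |
| $\gamma(\frac12)/(2p+1)$ | $0.4649\ldots$ |
| $\frac89(1-p)$ | $\frac49$ |

The discontinuity in the first example is unavoidable. By (4.1) with $n=2$, a kernel with accuracy $h^{1/2-o(1)}$ at $\frac12$ cannot have an exponent better than $\frac12$ at any $p\in(\frac14,\frac12)$. Yet it can have the minimax exponent at every $p\le\frac14$.

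## 5. KNOWN TYPE AND DATA-DRIVEN BANDWIDTH

The loss in Theorem 2 needs both the unknown type and the fixed kernel. Part (b) below is a standard multiscale argument in the spirit of [8, 10], included for comparison.

**Theorem 4.** (a) *If only the type "+" is allowed in (2.1), one kernel has accuracy $(hL^6)^{1/(2p+1)}$ at each $p\in[0,\frac12]$ for small $h$.*

(b) *If both types are allowed, a step kernel with a bandwidth chosen from the data has accuracy $c(hL)^{1/(2p+1)}$ at each $p\in[0,\frac12]$ for small $h$.*

*Proof.* (a) Let $w=h^{1/3}$. Put $K(x)=x^{-1/2}$ on $(0,w]$, $K(x)=-L^{3/2}|x|^{-1/2}$ on $[-w/L^3,0)$, and $K=0$ elsewhere. Let $k_i=\int_{(i-1)h}^{ih}K$. Then (2.4) and the estimate following it hold with an extra factor $L^{3/2}$ and with

$$
G(y)=\int_0^wx^{-1/2}\big[(y+x)_+^p-(y-x/L^3)_+^p\big]dx\ge0 .
$$

For $y\ge h$,

$$
G(y)-G(0)=y^{p+1/2}\int_0^{w/y}x^{-1/2}\Psi(x)\,dx,\qquad \Psi(x)=(1+x)^p-x^p-(1-x/L^3)_+^p .
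$$

Here $\Psi(x)\le-\frac14\min(x,1)^p$ for $x\le L^3/2$, and $\Psi(x)\le x^{-1/2}$ for larger $x$. If the range $x>L^3/2$ is present, it contributes at most $L$ to the integral, while $[1,L^3/2]$ contributes at most $-cL^{3/2}$. Hence $G(0)-G(y)\ge c\min(|y|,w)^{p+1/2}$. For $y<0$ this bound is immediate. When $|y|\ge(hL^6)^{1/(2p+1)}$ it dominates the error $ch^{1/2}L^{5/2}$.

(b) For dyadic $M\in[2,h^{-2/3}]$ put $w=Mh$ and $k_i=M^{-1}\operatorname{sgn}i$, $|i|\le M$. With probability at least $1-h$, the noise and $\hat s$ contribute at most $e_M=c_0(L/M)^{1/2}$ to every $T_j$ for every $M$, where $c_0=c_0(\sigma,C)$. The singular part $S_j$ of $T_j$ satisfies

$$
|S_j|\le c|d|w^p(1+|x_j-t|/w)^{p-1},\qquad \max_j|S_j|\ge|d|w^p/c .
$$

Use the smallest $M$ with $\max_j|T_j|\ge3e_M$. It exists, and $w\le c(hL)^{1/(2p+1)}$. At the selected point $|S_j|$ is at least half of its maximum, so $|\hat t-t|\le cw$. ∎

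## APPENDIX

Let $0<\alpha<1$, and let $\varphi$ be bounded and vanish near $-\infty$. Put $I_\alpha\varphi(y)=\int_{-\infty}^y(y-v)^{\alpha-1}\varphi(v)dv$. For $B>0$,

$$
(A.1)\qquad I_\alpha\varphi(y)=\int_{y-B}^y(y-v)^{\alpha-1}\varphi(v)\,dv+\int_0^\infty I_\alpha\varphi(y-B-s)\,\frac{\sin\pi\alpha}{\pi}\frac{B^\alpha\,ds}{s^\alpha(B+s)} .
$$

The measure in the last integral has total mass one. It is the classical overshoot law of a stable subordinator [3, Chapter III]. Formula (A.1) follows from Fubini's theorem and the identity

$$
\int_0^X\frac{(X-s)^{\alpha-1}B^\alpha}{s^\alpha(B+s)}\,ds=\frac{\pi}{\sin\pi\alpha}(X+B)^{\alpha-1},
$$

obtained by taking $s/(X-s)$ as the new variable.

In Lemmas 1, 3 and 4 we treat the type "+". The other type follows by reflecting the kernel.

*Proof of Lemma 1.* Take $\hat s=0$ and let $d\to\infty$. Then $T_j/d\to R_p^+(x_j-t)$. So the maximum of $|R_p^+(x_j-t)|$ over $x_j\in[0,1]$ is attained at some $j$ with $|x_j-t|\le\delta$. Varying $t$, we get

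$$
|R_p^+|\le m:=\max_{[-\delta,\delta]}|R_p^+|\qquad\text{on }[-\tfrac14,\tfrac14].
$$

To the left of this interval $R_p^+=0$. Further, $R_p^+=I_p\varphi$ with $\varphi(v)=p\sum k_i\mathbf 1\{v>-x_i\}$. Since $\sum k_i=0$, the function $\varphi$ vanishes for $|v|>\frac1{20}$. For $y>\frac14$, formula (A.1) with $B=y-\frac14$ therefore expresses $R_p^+(y)$ as an average of values on $(-\infty,\frac14]$. Hence $|R_p^+(y)|\le m$. ∎

*Proof of Lemma 2.* The function $F(z)=\sum k_i(z+x_i)^p$ is holomorphic in the upper half-plane and continuous up to the boundary. It is bounded because $\sum k_i=0$. Its boundary values are $R_p^++e^{\mathrm i\pi p}R_p^-$.

Let $\zeta=R_p^+(y_p^+)+e^{\mathrm i\pi p}R_p^-(y_p^-)$, and let $\varsigma_\pm$ be the sign of $R_p^\pm(y_p^\pm)$. Let $U^\pm$ be the Poisson integral of $f_p^\pm$. It is positive because $R_p^\pm$ is not constant. Then

$$
\zeta-F=\varsigma_+U^++\varsigma_-e^{\mathrm i\pi p}U^- .
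$$

So $\zeta-F$ takes values in an open sector with vertex $0$ and angle $\pi p$ or $\pi(1-p)$. Both angles are at most $\pi(1-p)$. Also $|\zeta-F|$ is comparable to $U^++U^-$.After a rotation, $\psi=(\zeta-F)^{1/(1-p)}$ maps the upper half-plane into itself. The Schwarz–Pick lemma gives $|\psi'(\mathrm iy)|\le|\psi(\mathrm iy)|/y$, so $|\psi(\mathrm iy)|/y$ is nonincreasing. With $U(y)=(U^++U^-)(\mathrm iy)$, we conclude that

$$
U(Y)\le c(Y/y)^{1-p}U(y),\qquad 0<y\le Y .
$$

Clearly $V_p(Y)\le2\pi U(Y)$. Conversely, splitting the Poisson integral at $|x|=By$, $B\ge1$, gives

$$
U(y)\le\frac B\pi V_p(By)+\frac2BU(By)\le\frac B\pi V_p(By)+cB^{-p}U(y).
$$

For a large fixed $B$ this yields $0<U(y/B)\le cV_p(y)$, and the lemma follows. ∎

*Proof of Lemma 3.* Put $\alpha=q-p<p$ and $R=R_p^+$. Then $R_q^+$ is a positive constant times $\tilde R=I_\alpha R$. Rescaling $x$ accounts for the factor $\delta^\alpha$, so we may take $\delta=1$.

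Changing the sign of $k$ if necessary, assume $R(y_p^+)=m>0$. Then $f:=f_p^+=m-R$ takes values in $[0,2m]$. Put $V=V_p(1)$ and $y=y_q^+$. Lemma 2 gives

$$
(A.2)\qquad \int_{-Y}^Yf\le cVY^{2-p},\qquad Y\ge1 .
$$

The function $v\mapsto(x-v)_+^{\alpha-1}-(y-v)_+^{\alpha-1}$ has integral zero. Hence, for $|x|\le1$,

$$
(A.3)\qquad \tilde R(y)-\tilde R(x)=J(x)-J(y)+O(V),\qquad J(x)=\int_{-2}^x(x-v)^{\alpha-1}f(v)\,dv .
$$

Indeed, the range $v<-2$ contributes at most $c\int_{-\infty}^{-2}|v|^{\alpha-2}f\,dv\le cV$, by (A.2) and $\alpha<p$. Also $\int_{-1}^1J\le cV$. It remains to prove that $J(y)\le cV$.

If $y$ is a global maximum of $\tilde R$, the left side of (A.3) is nonnegative. Integrating over $x$ gives the required bound.

Otherwise $y$ is a global minimum of $\tilde R$. Then (A.1) shows that $\int_{y-B}^y(y-v)^{\alpha-1}R(v)dv\le0$. Choose $B^\alpha=3$ and split the integral at $y-1$:

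$$
\frac{3m}\alpha\le\int_{y-B}^y(y-v)^{\alpha-1}f(v)\,dv\le\frac{2m}\alpha+cV .
$$

Thus $m\le cV$, and $J(y)\le cm\le cV$. ∎

*Proof of Lemma 4.* The function $|\hat k|$ is even and $2\pi/h$-periodic. Let its maximum $\mu$ be attained at $\xi_0\in[0,\pi/h]$. Bernstein's inequality gives $|\hat k'|\le\mu/20$. Since $\hat k(0)=0$, we have $\xi_0\ge20$, and $|\hat k|\ge\mu/2$ on $[\xi_0-10,\xi_0]$. Taking $\lambda=1/\xi_0$ and $\vartheta=\mu/2$ in (3.1) gives $\kappa\ge\mu h^2$.

For any $\lambda\ge h/\pi$ put $w_\lambda=\kappa\,\omega(\lambda)(h\lambda)^{-1/2}$. Since $\lambda w_\lambda\ge\kappa/2$,

$$
(A.4)\qquad \int_{1/(2\lambda)}^{1/\lambda}|\hat k|\,d\xi\le\int_0^\mu\min\Big(\frac1\lambda,\frac{w_\lambda}\vartheta\Big)d\vartheta\le cLw_\lambda .
$$

Let $R=R_p^+$ and $y=y_p^+$. As $y$ is a global extremum,

$$
f_p^+(x)\le|2R(y)-R(x)-R(2y-x)| .
$$

The second difference of $x_+^p$ with step $s$ is integrable. Its Fourier transform has modulus $c|\xi|^{-1-p}\sin^2(s\xi/2)$. Fourier inversion gives

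$$
V_p(\delta)\le c\int_0^\infty|\hat k(\xi)|\,\xi^{-1-p}\min(1,\delta\xi)^2\,d\xi .
$$

By (A.4), the band with $\lambda=2^jh/\pi$, $j\ge0$, contributes at most

$$
cL\kappa h^{-1/2}\lambda^{p+1/2}\max(1,\lambda/\delta)^{-5/4}.
$$

These terms sum to at most $cL\kappa h^{-1/2}\delta^{p+1/2}$.

Summing (A.4) itself, and using $\bar\delta\ge h^{2/3}$, gives

$$
\int_0^{\pi/h}|\hat k|\le cL\kappa h^{-1/2}\big(h^{-1/2}+\bar\delta^{-3/4}\big)\le cL\kappa/h .
$$

By periodicity, the range $\xi>\pi/h$ therefore contributes at most $cL\kappa h^p\le cL\kappa h^{-1/2}\delta^{p+1/2}$. ∎

*Proof of Lemma 5.* We first bound the probability of a near tie. Inequalities of this kind appear in [2]; we give a direct proof.

Let $X$ be a centered Gaussian vector with unit variances, whose indices form two groups. Suppose that all correlations between the groups are at most $1-\epsilon$. Let $M_1,M_2$ be the maxima of $\mu_j+X_j$ over the groups, where the $\mu_j$ are arbitrary. Then, for $\eta>0$,

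$$
(A.5)\qquad P\{|M_1-M_2|\le\eta\}\le2\pi\eta\,\epsilon^{-1}\,\mathbf E\max_j|X_j| .
$$

To see this, take an independent copy $X'$, put $s=2\eta(\pi/\epsilon)^{1/2}$, and let

$$
\Xi=\max_j(\mu_j+X_j+sX_j')-\max_j(\mu_j+X_j).
$$

Since $X+sX'$ has the law of $(1+s^2)^{1/2}X$, we have $\mathbf E\,\Xi\le\frac12s^2\,\mathbf E\max|X_j|$. Always $\mathbf E(\Xi\mid X)\ge0$. On the event in (A.5), retain only the maximizing indices $j_1,j_2$ of the two groups. This gives

$$
\mathbf E(\Xi\mid X)\ge s\,\mathbf E\big(\max(X'_{j_1},X'_{j_2})\mid X\big)-\eta\ge s(\epsilon/\pi)^{1/2}-\eta=\eta,
$$

and (A.5) follows.

Now let $Z_j=\sum k_in_{j+i}$. This sequence has spectral density $\sigma^2h|\hat k|^2/2\pi$ on $[-\pi/h,\pi/h]$. We represent it in law as a sum $Z'+Z''$ of independent centered stationary Gaussian sequences.

- If $Y<\frac18$, give $Z'$ the spectral density $\sigma^2h\vartheta^2\mathbf 1_E/2\pi$. Its correlation function is $\rho$, and $(y,Y)$ is free.
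- If $Y\ge\frac18$, replace $Y$ by $\frac18$ and take $Z'=Z$. Its values at distances greater than $\frac1{10}$ are independent.

In both cases $\operatorname{Var}Z'_j\ge\sigma^2A^2/2\pi$ and $4\delta\le Y\le\frac18$. Moreover, there is a set $\mathcal D\subset[Y,2Y]$ of measure at least $Y/3$ such that the correlation of $Z'$ has modulus at most $1-\epsilon$ at all distances within $3\delta$ of a point of $\mathcal D$.

Take $\hat s=0$, the type "+", and $d=\pm d_0$ with $m:=dR_p^+(y_p^+)>0$. Writing $f=f_p^+$, we have

$$
T_j=m-d_0f(x_j-t)+Z_j,\qquad |T_j|\le m+|Z_j| .
$$

By averaging, choose $t\in[\frac12,\frac12+h]$ such that

$$
h\sum_{|x_j-t|\le3Y}f(x_j-t)\le3YV_p(3Y).
$$

Let $\mathcal W_0=\{j:|x_j-t|\le\delta\}$ and $\mathcal W_D=\mathcal W_0+\lfloor D/h\rfloor$. For $D\in[Y,2Y]$ and $j\in\mathcal W_D$ we have $\delta<x_j-t\le3Y$, so $x_j\in[0,1]$. Let $M_D=\max_{\mathcal W_D}|Z_j|$, and let $j_D$ be the first index attaining it.

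By stationarity, the law of $j_D-\lfloor D/h\rfloor$ does not depend on $D$. Hence

$$
\int_Y^{2Y}\mathbf Ef(x_{j_D}-t)\,dD\le3YV_p(3Y).
$$

Fix $D\in\mathcal D$ for which the integrand is at most $9V_p(3Y)$, and put $\eta=90d_0V_p(3Y)$. Then $P\{d_0f(x_{j_D}-t)>\eta\}\le\frac1{10}$.

Suppose that $P\{|M_D-M_0|\le\eta\}\le\frac15$. A stationary Gaussian sequence is reversible, so the pair $(M_0,M_D)$ is exchangeable. Consequently the event

$$
\{M_D>M_0+\eta,\quad d_0f(x_{j_D}-t)\le\eta\}
$$

has probability at least $\frac25-\frac1{10}$. It is invariant under $Z\to-Z$. So with probability at least $\frac3{20}$ it occurs together with $Z_{j_D}>0$. In that case

$$
T_{j_D}>m+M_0\ge\max_{\mathcal W_0}|T_j|,
$$

and $|\hat t-t|>\delta$. This contradicts the assumed accuracy.

Therefore $P\{|M_D-M_0|\le\eta\}>\frac15$. Apply (A.5), conditionally on $Z''$, to the standardized variables $\pm Z_j'$ from the two windows. There are at most $c/h$ of them, so $\frac15\le c\eta L^{1/2}/A$. Thus $A\le cL^{1/2}V_p(3Y)$, and Lemma 2 completes the proof. ∎

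*Proof of Lemma 6.* In $L^2(E,d\xi/|E|)$ one has

$$
2(1-|\rho(x)|)=\min_\pm\|e^{\mathrm ix\xi}\pm1\|^2 .
$$

Hence the even function $(1-|\rho|)^{1/2}$ is subadditive.

(a) If $x,x'\in\mathcal P$, then $|\rho(x-x')|\ge1-4\epsilon\ge0.9$. On $[\lambda,2\lambda]$, however, $|\rho|\le\cos\frac12<0.9$. So $D$ and $D+3\lambda/2$ cannot both lie within $\lambda/4$ of $\mathcal P$. The points of $[Y,2Y]$ within $\lambda/4$ of $\mathcal P$ therefore have measure at most $(Y+3\lambda/2)/2\le2Y/3$.

(b) Let $\mathcal P_m$ be a maximal $y_m$-separated subset of $\mathcal P\cap[0,3Y_m]$. Since $(y_m,Y_m)$ is not free, the intervals of radius $4y_m$ centered at $\mathcal P_m$ cover more than two thirds of $[Y_m,2Y_m]$. Thus $\mathcal P_m$ has at least $Y_m/(12y_m)$ points.

Form all sums with one term from each $\mathcal P_m$. If $m$ is the largest index at which two choices differ, their sums differ by at least

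$$
y_m-3\sum_{m'<m}Y_{m'}\ge y_m/2\ge\lambda/2 .
$$

By subadditivity, $|\rho|\ge1-g^2\epsilon\ge\frac12$ at every sum. Since $|\rho'|\le1/\lambda$, we have $|\rho|\ge\frac14$ on the nonoverlapping intervals of length $\lambda/2$ centered at the sums. Plancherel's theorem gives $\int\rho^2=2\pi/|E|=2\pi\lambda N$. Hence there are at most $64\pi N$ sums. ∎
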